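\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Bc{{\cal B}}
\def\Sc{{\cal S}}
\def\Pc{{\cal P}}
\def\Lc{{\cal L}}
\def\eps{\varepsilon}
\def\un{\mathbf{1}_0}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill\mbox{$\diamond$}\medskip}

\begin{document}

\title{Liquidity Management with Many Illiquid Assets and Credit Lines: Nested Bands under Additive Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
A firm absorbs an exogenous square-integrable L\'evy cash flow with cash and $N$ other balance-sheet items, such as credit lines, productive assets and equity. Each item has its own proportional adjustment cost and convex holding cost. These costs are charged to the shareholders and do not feed back into the cash flow. For smooth, strongly convex holding costs, we solve this singular control problem in every dimension, from all positions in an explicit invariant set that contains the frictionless optima. The items are ranked by adjustment cost alone, and each is traded only to keep the previous one inside a band. The bands are obtained one after another from two scalar equations, and none depends on the less liquid items. When the cash flow has unbounded jumps, the optimal policy from any other position joins this one in finite time. The band structure persists for general convex costs and hard constraints if the firm starts from a frictionless optimum plus a cash shock. We apply this to a firm with decreasing returns to scale and a secured credit line that is costly to draw.\\

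\noindent{\it Keywords: Liquidity management, credit line, pecking order, multidimensional singular control, L\'evy process, hysteresis}\\
\noindent{\it JEL Classification numbers:} C61; G31; G32; G35.\\
\noindent{\it MSC Classification numbers:} 93E20; 91G50; 60G51.

\section{Introduction}

A firm that suffers an operating loss can run down its cash, draw on a credit line, sell productive assets or issue equity. Each move has a price, and reversing it later has another. Continuous-time models of corporate liquidity, from Jeanblanc and Shiryaev \cite{js} and Radner and Shepp \cite{rs} to D\'ecamps, Mariotti, Rochet and Villeneuve \cite{dmrv} and Bolton, Chen and Wang \cite{bcw}, owe their tractability to a single state variable.

Pierre, Villeneuve and Warin \cite{pvw} left this setting by combining decreasing returns to scale, proportional adjustment costs and a secured credit line with a convex interest schedule. They pointed out that a joint theory of liquidity, investment and financing requires a singular control problem in dimension three. Their line is free to draw, so cash and debt are never held together and one dimension disappears. They characterized the remaining value function as a viscosity solution, and solved the problem for fixed capital and in a case of costlessly adjustable capital. Under costly adjustment their description of the policy is numerical; see also \cite{pvw2}.

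Three features make that problem hard: its dimension, the feedback of interest and fees into the cash balance, and the dependence of risk on the size of the firm. This paper deals with the first and leaves out the other two. As in the inventory approach to cash management \cite{ef,ht,htak}, the cash flow is exogenous, while the returns and fees of the balance-sheet items are settled directly with the shareholders. We therefore do not determine the control regions of the model in \cite{pvw}. On the other hand, we allow any number of illiquid items, nonlinear returns on each, and any square-integrable L\'evy cash flow.

Our main result, Theorem \ref{main}, concerns smooth and strongly convex holding costs. Number the items by increasing adjustment cost, cash being item $0$. The optimal balance sheet moves like a train with slack couplings. Cash absorbs the shocks, item $1$ is traded only to keep cash in a band, item $2$ is traded only to keep item $1$ in a band, and so on. Each band is computed from the previous one by two scalar equations, which involve only exponentials and one integral when the cash flow is Brownian. The result holds from an explicit invariant set of \emph{balanced} positions, and from these positions after an arbitrary cash shock. This set contains every frictionless optimum and has full dimension when the adjustment costs are distinct. From other positions the same rule may be suboptimal. If the jumps of the cash flow are unbounded, however, the optimal policy follows it after a finite time.

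Theorem \ref{general} extends the band structure to all convex costs, including credit limits and nonnegativity constraints, for a firm that starts from a frictionless optimum plus a cash shock. We use it to study cash, debt, productive assets and payout together. For a Brownian cash flow we find in closed form the cash buffer that an indebted firm builds before it repays. If the drift is large enough, we also treat a firm that cannot issue equity and is liquidated when its book equity is exhausted.

On the mathematical side, the case of one illiquid item is classical. It goes back to Harrison and Taylor \cite{ht}, Bene\v{s}, Shepp and Witsenhausen \cite{bsw} and Harrison and Taksar \cite{htak}; see \cite{by,ny} for L\'evy processes. The reversible investment problems of Federico and Pham \cite{fp} and of Jeon, Kim, Park and Reppen \cite{jkpr} have several state variables but one controlled stock. Three earlier papers with several stocks are the closest to ours. Eppen and Fama \cite{ef} describe the form of the optimal policy for cash and two earning assets under proportional holding costs. Dixit \cite{dixit} finds, in a model with two production factors, that the less flexible one is adjusted only along with the more flexible one. Eberly and Van Mieghem \cite{evm} prove that control limits are optimal for any number of factors, and compute the continuation region in two special classes of models. We know of no earlier determination of the boundaries in arbitrary dimension for general smooth convex costs.

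Several of our tools are borrowed. Partial sums of stocks are the echelons of Clark and Scarf \cite{cs}. The policy is built from the play operator of hysteresis theory \cite{kp}, which is the Skorokhod map in a moving interval \cite{bkr}. Optimality is checked through first-order conditions, as in Bank and Riedel \cite{br}. Marginal values come from a stopping game, as in Karatzas and Wang \cite{kw}, and barriers are identified by expected marginal costs along reflected paths, as in Noba and Yamazaki \cite{ny}. The new step is to attach one such game to each pair of \emph{neighbouring} items. Its thresholds automatically enclose the band of the more liquid neighbour, so that the separate games fit together into a solution of the full problem.

Section 2 sets up the model. Section 3 defines the candidate policies, proves a verification result and states the main theorem. Section 4 constructs the boundaries. Section 5 introduces constraints and turns to the firm with a secured credit line. Two proofs are deferred to the Appendix.

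\section{The Model}

We work on a filtered probability space satisfying the usual conditions. The cumulative operating cash flow $R$ is a L\'evy process for this filtration, with $R_0=0$ and $\E R_1^2<\infty$. We write $R_t^*=\sup_{s\le t}|R_s|$. The shareholders are risk neutral and discount at rate $r>0$.

The position of the firm is a vector $A_t=(A^0_t,\dots,A^N_t)$. Item $0$ is cash. The others may be securities, productive assets, undrawn credit lines or the cumulative net payout. We say that an item is \emph{bought} when it increases and \emph{sold} when it decreases. Drawing on a line and issuing equity are thus sales. Given $A_{0-}=a$, with total $x=a_0+\dots+a_N$, the budget constraint is
\begin{equation}\label{budget}
A^0_t+A^1_t+\dots+A^N_t=x+R_t .
\end{equation}
A strategy is \emph{admissible} if it is adapted and c\`adl\`ag, satisfies \eqref{budget}, and
\[
\E\int_0^\infty e^{-rt}\Big(|A_t|^2dt+\sum_{j=1}^N|dA^j_t|\Big)<\infty .
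\]
Integrals against $dA^j$ include the jump at time $0$, and $dA^j=dA^{j,+}-dA^{j,-}$ is the Jordan decomposition. The firm minimizes
\begin{equation}\label{cost}
J(A)=\E\int_0^\infty e^{-rt}\Big(\sum_{j=0}^Nh_j(A^j_t)\,dt+\sum_{j=1}^Nc_j|dA^j_t|\Big).
\end{equation}
We denote the infimum by $V(a)$. The function $h_j$ is the opportunity cost of item $j$ net of its income. Decreasing returns and increasing spreads both make it convex.

\begin{hyp}\label{hyp1}
$0=c_0<c_1\le\dots\le c_N$, and each $h_j:\R\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous. We set $\kappa_j=c_j-c_{j-1}$.
\end{hyp}

The order of the costs is only a labelling of the items. Until Section 5 we also use the following condition.

\begin{hyp}\label{hyp2}
Each $h_j$ is finite and differentiable, and $h_j'$ is $\Lambda$-Lipschitz. For $j<N$, the difference quotients of $h_j'$ are at least $m>0$.
\end{hyp}

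\begin{rem}\label{asym}
Different costs for buying and selling are covered. Indeed, $2\,dA^{j,\pm}=|dA^j|\pm dA^j$ and $\E\int_0^\infty e^{-rt}dA^j_t=-a_j+r\E\int_0^\infty e^{-rt}A^j_tdt$, so the asymmetric part only adds a linear term to $h_j$. The items are then ranked by round-trip cost.
\end{rem}

We call a function $\R\to\R$ \emph{regular} if its difference quotients lie between two positive constants. We write $\un=(1,0,\dots,0)$. The letter $C$ denotes a constant that may change from line to line.

\section{Model solution}

\subsection{Cascade policies}

A \emph{band} is a pair $f\le g$ of nondecreasing $1$-Lipschitz functions on $\R$. We allow $f\equiv-\infty$ and $g\equiv+\infty$. The \emph{play} of a c\`adl\`ag path $X$, started from $b$, is the path $B=\Pc_{f,g}(X,b)$ given by $B_{0-}=b$ and
\begin{equation}\label{play}
B_t=\max\Big\{b\wedge\inf_{v\le t}g(X_v),\ \sup_{s\le t}\Big[f(X_s)\wedge\inf_{s\le v\le t}g(X_v)\Big]\Big\}.
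\end{equation}
If $X$ is a step path, $B$ is obtained by applying the projection
\[
\pi(z,b)=f(z)\vee\big(b\wedge g(z)\big),\qquad z=X_t,
\]
at time $0$ and at each jump. We use three standard facts.
\begin{itemize}
\item[(P1)] $B$ is nondecreasing in $X$ and $b$. It is $1$-Lipschitz in $(b,f(X),g(X))$ for the uniform norm on each interval $[0,t]$.
\item[(P2)] $B$ is c\`adl\`ag, $B_t=\pi(X_t,B_{t-})$, and $B_{t+\cdot}=\Pc_{f,g}(X_{t+\cdot},B_t)$.
\item[(P3)] If $B>f(X)$ on $[t,t')$, then $B$ does not increase on $[t,t')$, the jump at $t$ included. If $B$ has finite variation, $dB^+$ is carried by $\{B=f(X)\}$. The symmetric statements hold for $g$ and $dB^-$.
\end{itemize}
Fact (P1) is read off \eqref{play}, and (P2) follows by uniform approximation with step paths. In (P3), there is no upward jump by (P2), and restarting \eqref{play} at any point of $[t,t')$ shows that $B$ is nonincreasing just to its right. The statement on $dB^+$ follows because any union of intervals $[t,t')$ is the union of countably many of them.

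Given bands $(f_j,g_j)_{1\le j\le N}$, the \emph{cascade} started from $a$ is defined by $X^N=x+R$ and
\[
A^j=\Pc_{f_j,g_j}(X^j,a_j),\qquad X^{j-1}=X^j-A^j\quad(j=N,\dots,1),\qquad A^0=X^0 .
\]
Thus $X^j=A^0+\dots+A^j$. We put $f_0=g_0=\mathrm{id}$ and denote by $\Gamma(a)$ the position $A_0$ after the initial trades. For a step cash flow, a jump of size $\xi$ moves the position from $a$ to $\Gamma(a+\xi\un)$. Comparing with a constant cash flow in (P1) and (P2) gives
\begin{equation}\label{lip}
|A_t-A_s|\le C\sup_{s\le v\le t}|R_v-R_s|,\qquad 0\le s\le t,
\end{equation}
where $C$ depends only on $N$.

We look for bands of a special form. Given regular functions $\ell_j,u_j$, define the regular $1$-Lipschitz functions $f_j,g_j$ by
\begin{equation}\label{fg}
f_j^{-1}(b)=b+u_j(h_j'(b)),\qquad g_j^{-1}(b)=b+\ell_j(h_j'(b)).
\end{equation}
Item $j$ is then traded so as to keep $X^{j-1}$ in $[\ell_j(\theta),u_j(\theta)]$, where $\theta$ is its current marginal cost. We call $(\ell_j,u_j)_{1\le j\le N}$ a \emph{nested family} if
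\[
g_{j-1}\circ\ell_j\le f_{j-1}\circ u_j,\qquad 1\le j\le N .
\]
By induction this implies $\ell_j\le u_j$ and $f_j\le g_j$. The \emph{couplings} of the family are the nondecreasing functions
\[
p_j^-=g_{j-1}\circ\ell_j\circ h_j'\ \le\ p_j^+=f_{j-1}\circ u_j\circ h_j' .
\]
We define
\begin{align*}
\Bc&=\{a:\ p_j^-(a_j)\le a_{j-1}\le p_j^+(a_j)\text{ for }1\le j\le N\},\\
\Bc_j^\pm&=\{a\in\Bc:\ a_{i-1}=p_i^\pm(a_i)\text{ for }1\le i\le j\},\qquad \Sc=\{a:\ \Gamma(a)\in\Bc\}.
\end{align*}
Positions in $\Bc$ are called \emph{balanced}. With $x_j=a_0+\dots+a_j$, the \emph{slacks} of a position are
\[
s_j^+=u_j(h_j'(a_j))-x_{j-1},\qquad s_j^-=x_{j-1}-\ell_j(h_j'(a_j)),\qquad s_0^\pm=0 .
\]

\begin{lem}\label{train}
Fix a nested family and let $a\in\Bc$.
\begin{itemize}
\item[(a)] We have $0\le s_1^\pm\le\dots\le s_N^\pm$. The conditions $a_j=f_j(x_j)$, $s_j^+=0$ and $a\in\Bc_j^+$ are equivalent, and so are $a_j=g_j(x_j)$, $s_j^-=0$ and $a\in\Bc_j^-$.
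\item[(b)] For every $\xi$, the position $a'=\Gamma(a+\xi\un)$ is balanced. If $-s_j^-\le\xi\le s_j^+$, then $a_i'=a_i$ for $i\ge j$. If $\xi>s_j^+$, then $a'\in\Bc_j^+$. If $\xi<-s_j^-$, then $a'\in\Bc_j^-$.
\item[(c)] A cascade started in $\Sc$ is in $\Bc$ at all times $t\ge0$.
\end{itemize}
\end{lem}

\begin{pf}
By symmetry we treat only the upper slacks and $\xi\ge0$.

(a) By \eqref{fg}, $s_j^+=f_j^{-1}(a_j)-x_j$. By the definition of $p_j^+$,
\[
s_j^+=f_{j-1}^{-1}(p_j^+(a_j))-x_{j-1}\ \ge\ f_{j-1}^{-1}(a_{j-1})-x_{j-1}=s_{j-1}^+,
\]
with equality exactly when $a_{j-1}=p_j^+(a_j)$.

(b) Let $k$ be the largest index with $s_k^+<\xi$, or $k=0$ if $\xi=0$. For $i>k$ we have $g_i^{-1}(a_i)\le x_i+\xi\le f_i^{-1}(a_i)$, so that $a_i'=a_i$ successively for $i=N,\dots,k+1$. Next, $a_k'=f_k(x_k+\xi)\ge a_k$.

Suppose that $a_i'=f_i(x_i')\ge a_i$ for some $1\le i\le k$. Then $x'_{i-1}=u_i(h_i'(a_i'))$, and hence
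\[
f_{i-1}(x_{i-1}')=p_i^+(a_i')\ge p_i^+(a_i)\ge a_{i-1}.
\]
The projection therefore gives $a_{i-1}'=f_{i-1}(x'_{i-1})=p_i^+(a_i')\ge a_{i-1}$. By descending induction this holds for all $1\le i\le k$.

The only inequality of $\Bc$ left to check links items $k$ and $k+1$, when $k<N$. It holds because
\[
p_{k+1}^-(a_{k+1})\le a_k\le a_k'\le f_k(x_k+s_{k+1}^+)=p_{k+1}^+(a_{k+1}).
\]

(c) This follows from (b) for step cash flows, and in general from (P1), since $\Bc$ is closed.
\end{pf}

\subsection{Analytical characterization of the optimal policy}

For a nested family and $a\in\Bc$, let $A$ be the cascade started from $a$ and put
\[
Y_j(a)=\E\int_0^\infty e^{-rt}\big(h_{j-1}'(A_t^{j-1})-h_j'(A_t^j)\big)dt .
\]
This is the marginal gain from moving one unit permanently from item $j-1$ to item $j$. Our free boundary problem is to find a nested family such that, for every $j$,
\begin{equation}\label{foc}
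|Y_j|\le\kappa_j\ \text{ on }\Bc,\qquad Y_j=\pm\kappa_j\ \text{ on }\Bc_j^\pm .
\end{equation}
We also require, for some constant $C_0$ and all $j$ and $\theta$,
\begin{equation}\label{gap}
h_{j-1}'\big(f_{j-1}(u_j(\theta))\big)-\theta\in[r\kappa_j,C_0],\qquad
\theta-h_{j-1}'\big(g_{j-1}(\ell_j(\theta))\big)\in[r\kappa_j,C_0].
\end{equation}
In particular $|h_{j-1}'(a_{j-1})-h_j'(a_j)|\le C_0$ on $\Bc$.

The following stopping times will be used twice. For $\eta>0$, let $T_0=0$ and
\begin{equation}\label{times}
T_{k+1}=(T_k+\eta)\wedge\inf\{t>T_k:\ |R_t-R_{T_k}|>\eta\}.
\end{equation}
The pairs $(T_{k+1}-T_k,R_{T_{k+1}}-R_{T_k})$ are independent and identically distributed, and $\delta=\E e^{-rT_1}<1$.

\begin{pro}\label{verif}
Suppose that a nested family satisfies \eqref{foc} and \eqref{gap}. Then the cascade $A$ started from $a\in\Sc$ is admissible. Every admissible $\tilde A$ started from a position $\tilde a$ with the same total satisfies
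\begin{equation}\label{ineq}
J(\tilde A)\ \ge\ J(A)-\sum_{j=1}^Nc_j|\tilde a_j-a_j|+\frac{m}{2N+2}\,\E\int_0^\infty e^{-rt}|\tilde A_t-A_t|^2dt .
\end{equation}
In particular, $A$ is the unique optimal strategy from $a$.
\end{pro}

\begin{pf}
Square integrability follows from \eqref{lip}. By \eqref{gap} with $j=1$, we have $s_1^++s_1^-\ge2rc_1/\Lambda$. The slacks are Lipschitz functions of the position. For $\eta$ small, \eqref{lip} thus shows that one of $s_1^+,s_1^-$ stays positive throughout each interval $[T_k,T_{k+1})$. By Lemma \ref{train} and (P3), every $A^j$ with $j\ge1$ is monotone there. Using \eqref{lip} again,
\[
\E\int_{(0,\infty)}e^{-rt}|dA_t^j|\le C\sum_{k\ge0}\delta^k\,\E R_\eta^*<\infty .
\]

Let $\bar Y_j=Y_1+\dots+Y_j$. The sets $\Bc_j^\pm$ decrease with $j$, so \eqref{foc} gives $|\bar Y_j|\le c_j$ on $\Bc$ and $\bar Y_j=\pm c_j$ on $\Bc_j^\pm$. By (P3) and Lemma \ref{train}, $dA^{j,\pm}$ is carried by $\{A\in\Bc_j^\pm\}$. Hence
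\begin{equation}\label{slack}
\bar Y_j(A_t)\,dA_t^j=c_j|dA_t^j|,\qquad \bar Y_j(A_t)\,d\tilde A_t^j\le c_j|d\tilde A_t^j| .
\end{equation}
The coordinates of $D=\tilde A-A$ add up to zero, so $|D|^2\le(N+1)\sum_{j<N}|D^j|^2$. Convexity then yields
\[
\sum_{j=0}^N\big(h_j(\tilde A^j)-h_j(A^j)\big)\ge-\sum_{j=1}^N\big(h_0'(A^0)-h_j'(A^j)\big)D^j+\frac m{2N+2}|D|^2 .
\]
The process $\zeta^j=h_0'(A^0)-h_j'(A^j)$ is bounded. By (P2) and the strong Markov property of $R$, the optional projection of $\int_s^\infty e^{-r(t-s)}\zeta_t^jdt$ is $\bar Y_j(A_s)$. Fubini's theorem gives
\[
\E\int_0^\infty e^{-rt}\zeta_t^jD_t^j\,dt=\bar Y_j(A_0)(\tilde a_j-a_j)+\E\int_0^\infty e^{-rs}\bar Y_j(A_s)\,dD_s^j .
\]
Together with \eqref{slack}, the last two displays prove \eqref{ineq}.
\end{pf}

The same proof applies to the costs incurred from a stopping time onward, with initial positions known at that time.

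\subsection{Optimal policies}

The boundaries are determined by a problem that involves only one band at a time. Let $(f,g)$ be a band of regular functions, $y$ a regular function and $\kappa\ge0$. A pair of numbers $(\ell,u)$ is \emph{nested} if $g(\ell)\le f(u)$, which forces $\ell\le u$. For $(z,b)$ in the rectangle
\[
Q_{\ell,u}=[\ell,u]\times[g(\ell),f(u)],
\]
let $X=z+R-\Pc_{\mathrm{id}-u,\,\mathrm{id}-\ell}(z+R,0)$ be the process $z+R$ reflected at $\ell$ and $u$. Let $B=\Pc_{f,g}(X,b)$ and
\[
F_{\ell,u}(z,b)=\E\int_0^\infty re^{-rt}y(B_t)\,dt .
\]
For a given $\theta\in\R$, we consider the two equations
\begin{equation}\label{star}
F_{\ell,u}\big(u,f(u)\big)=\theta+r\kappa,\qquad F_{\ell,u}\big(\ell,g(\ell)\big)=\theta-r\kappa .
\end{equation}

\begin{theo}\label{main}
Suppose that Assumptions \ref{hyp1} and \ref{hyp2} hold.
\begin{itemize}
\item[(i)] For $j=1,\dots,N$ in turn, system \eqref{star} with $(f,g,y,\kappa)=(f_{j-1},g_{j-1},h_{j-1}',\kappa_j)$ has a unique nested solution $(\ell_j(\theta),u_j(\theta))$ for every $\theta$. The functions $\ell_j,u_j$ are regular, and \eqref{fg} defines the next band. This band depends only on $r$, the law of $R$ and the costs of items $0,\dots,j$.
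\item[(ii)] From every $a\in\Sc$, the corresponding cascade is the unique optimal strategy. The set $\Sc$ contains $\Bc+\R\un$, and $\Bc$ contains every $a$ such that
\[
|h_{j-1}'(a_{j-1})-h_j'(a_j)|\le r\kappa_j,\qquad 1\le j\le N .
\]
\item[(iii)] This strategy stays in $\Bc$. It buys item $j$ only on $\Bc_j^+$ and sells it only on $\Bc_j^-$. In particular, it never buys one illiquid item while selling another. For $0\le i<j$,
\begin{equation}\label{order}
\pm\big(h_i'(a_i)-h_j'(a_j)\big)\ge r(c_j-c_i)\quad\text{on }\Bc_j^\pm .
\end{equation}
\item[(iv)] Suppose in addition that $h_N$ is strongly convex and that the L\'evy measure of $R$ has unbounded support. Then from every $a\in\R^{N+1}$ there is a unique optimal strategy. From an almost surely finite stopping time onward, it is balanced and follows the cascade.
\end{itemize}
\end{theo}

Statement (iii) is a pecking order. An item is traded only when all the more liquid ones have used up their slack in the same direction. Returns and spreads determine how much of each item is traded, but they play no part in the ranking. Statement (i) is a separation property. The rule that splits liquid resources between cash and a credit line can be computed with no knowledge of the less liquid items, although these change the law of the liquid resources.

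\begin{rem}
Some restriction on the initial position is needed in (ii). Take $R=0$, $N=2$, $h_j(b)=b^2/2$ and $a=(0,rc_1,-rc_2)$. Since $|h_0'(a_0)-h_j'(a_j)|\le rc_j$, doing nothing is the unique optimal strategy. However, $u_2(-rc_2)=-rc_1<a_0+a_1$, so the cascade buys item $2$. We do not know whether (iv) holds for a Brownian cash flow.
\end{rem}

Statements (i)--(iii) are proved in Section 4, and (iv) in the Appendix.

\section{Solving the free boundary problem}

We first solve the problem for the step cash flow $R^\eta$ that equals $R_{T_k}$ on $[T_k,T_{k+1})$, with $T_k$ as in \eqref{times}. It satisfies $|R^\eta-R|\le\eta$ and $|R_t^\eta|\le R^*_t$. The definitions of $Y_j$ and $F_{\ell,u}$ make sense for $R^\eta$ as well as for $R$.

\begin{lem}\label{bounds}
For either cash flow and any nested pair, $(X,B)$ stays in $Q_{\ell,u}$, and $F_{\ell,u}$ is nondecreasing in each variable. If the pair solves \eqref{star}, $y$ is $\Lambda$-Lipschitz and $\kappa\le c_N$, then $y(f(u))-\theta$ and $\theta-y(g(\ell))$ lie in $[r\kappa,C_0]$, where
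\[
C_0=rc_N+2\Lambda\,\E\int_0^\infty re^{-rt}R_t^*dt .
\]
\end{lem}

\begin{pf}
For $z\in[\ell,u]$, the map $\pi(z,\cdot)$ preserves $[g(\ell),f(u)]$, and all the projections involved are monotone. This proves the first two claims for step paths, and (P1) extends them to all paths. Starting from $(u,f(u))$, (P1) gives $f(u)-2R_t^*\le B_t\le f(u)$. Inserting these bounds in the first equation of \eqref{star} gives the claim on $y(f(u))$. The other claim is symmetric.
\end{pf}

\subsection{Step cash flows}

Write $\xi=R_{T_1}$ and $[v]_\kappa=(-\kappa)\vee(v\wedge\kappa)$. Suppose that the difference quotients of $f$ and $g$ lie in $[\rho,1]$, where $\rho>0$, and those of $y$ in $[m,\Lambda]$. Consider the equation
\begin{equation}\label{game}
G(z,b,\theta)=\frac{1-\delta}r\big(y(b)-\theta\big)+\E\Big(e^{-rT_1}\big[G(z+\xi,\pi(z+\xi,b),\theta)\big]_\kappa\Big).
\end{equation}
It describes the continuation value of a stopping game with payoffs $\pm\kappa$. Its right-hand side is a contraction on the continuous functions that differ from $\frac{1-\delta}r(y(b)-\theta)$ by a bounded amount. Let $G$ be the fixed point.

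\begin{lem}\label{level}
For each $\theta$ there are unique numbers $u=u(\theta)$ and $\ell=\ell(\theta)$ such that
\[
G(u,f(u),\theta)=\kappa,\qquad G(\ell,g(\ell),\theta)=-\kappa .
\]
As functions of $\theta$, they have difference quotients in $[1/\Lambda,1/(\rho m)]$. The pair $(\ell,u)$ is nested, and $|G(\cdot,\cdot,\theta)|\le\kappa$ on $Q_{\ell,u}$. For every $b$, the number $G(z,\pi(z,b),\theta)$ is at least $\kappa$ if $z>u$, and at most $-\kappa$ if $z<\ell$.
\end{lem}

\begin{pf}
The map $\pi$ is nondecreasing in both variables, and for $t\ge0$,
\[
\pi(z+t,b+\rho t)\ge\pi(z,b)+\rho t,\qquad \pi(z+t,b+t)\le\pi(z,b)+t .
\]
Iterating \eqref{game} from $\frac{1-\delta}r(y(b)-\theta)$ therefore shows that $G$ is nondecreasing in $z$ and $b$, nonincreasing in $\theta$, and satisfies
\begin{equation}\label{shift}
G(z+t,b+t,\theta+\Lambda t)\le G(z,b,\theta)\le G(z+t,b+\rho t,\theta+\rho mt).
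\end{equation}
By \eqref{game}, $G$ is in fact strictly decreasing in $\theta$, with range $\R$. So there is a unique $\theta^+(z)$ with $G(z,f(z),\theta^+(z))=\kappa$. Since $f(z)+\rho t\le f(z+t)\le f(z)+t$, \eqref{shift} gives
\[
\rho mt\le\theta^+(z+t)-\theta^+(z)\le\Lambda t .
\]
The function $u$ is the inverse of $\theta^+$. The construction of $\ell$ is the same.

The expectation in \eqref{game} lies in $[-\delta\kappa,\delta\kappa]$. Evaluating \eqref{game} at $(u,f(u))$ and at $(\ell,g(\ell))$, we obtain
\[
y(g(\ell))\le\theta-r\kappa\le\theta+r\kappa\le y(f(u)).
\]
Hence the pair is nested. The remaining claims follow from the monotonicity of $G$, because $\pi(z,b)\ge f(u)$ for $z>u$ and $\pi(z,b)\le g(\ell)$ for $z<\ell$.
\end{pf}

The last display explains the theorem. An item is sold only when its more liquid neighbour has the lower marginal cost, and bought only when that neighbour has the higher one. If $\kappa>0$, the neighbour must therefore be bought between a sale and the next purchase.

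Apply Lemma \ref{level} for $j=1,\dots,N$ in turn, with $(f,g,y,\kappa)=(f^\eta_{j-1},g^\eta_{j-1},h'_{j-1},\kappa_j)$, and define $f_j^\eta,g_j^\eta$ by \eqref{fg}. This produces functions $G_j$ and a nested family $(\ell_j^\eta,u_j^\eta)$. The difference quotients of $f_j^\eta$ and $g_j^\eta$ are at least $\rho_j$, where $\rho_0=1$ and $1/\rho_j=1+\Lambda/(\rho_{j-1}m)$. These constants do not depend on $\eta$.

\begin{lem}\label{step}
For the cash flow $R^\eta$, this family satisfies \eqref{foc}, \eqref{star} at every level, and \eqref{gap}.
\end{lem}

\begin{pf}
We drop the superscript $\eta$ from the family. For $a\in\Bc$, put
\[
\hat Y_j(a)=G_j\big(x_{j-1},a_{j-1},h_j'(a_j)\big).
\]
By Lemma \ref{train}(a), the point $(x_{j-1},a_{j-1})$ lies in the rectangle associated with $\theta=h_j'(a_j)$. It is the upper corner on $\Bc_j^+$ and the lower corner on $\Bc_j^-$. Thus $\hat Y_j$ satisfies \eqref{foc}.

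Let $a'=\Gamma(a+\xi\un)$, and let $\pi$ be the projection of band $j-1$. We claim that
\begin{equation}\label{key}
\hat Y_j(a')=\Big[G_j\big(x_{j-1}+\xi,\ \pi(x_{j-1}+\xi,a_{j-1}),\ h_j'(a_j)\big)\Big]_{\kappa_j}.
\end{equation}
We use Lemma \ref{train}(b). If $-s_j^-\le\xi\le s_j^+$, items $j,\dots,N$ do not move. The expression in brackets is then $\hat Y_j(a')$, which lies in $[-\kappa_j,\kappa_j]$. If $\xi>s_j^+$, the left side is $\kappa_j$ because $a'\in\Bc_j^+$, and the right side is $\kappa_j$ by Lemma \ref{level}. If $\xi<-s_j^-$, both sides are $-\kappa_j$.

Combining \eqref{game} and \eqref{key},
\[
\hat Y_j(a)=\E\Big(\int_0^{T_1}e^{-rt}\big(h_{j-1}'(a_{j-1})-h_j'(a_j)\big)dt+e^{-rT_1}\hat Y_j(a')\Big).
\]
As $\hat Y_j$ is bounded, iteration gives $\hat Y_j=Y_j$. This proves \eqref{foc}.

Now apply \eqref{foc} to the model made of items $0,\dots,j$, with $h_j$ replaced by $b\mapsto\theta b$. The functions $\ell_i,u_i$, $i\le j$, are unchanged. In that model $(X^{j-1},A^{j-1})$ is the pair $(X,B)$ of Section 3.3, and $rY_j=F_{\ell,u}-\theta$. The equalities on the nonempty sets $\Bc_j^\pm$ are exactly \eqref{star}. Finally, Lemma \ref{bounds} gives \eqref{gap}.
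\end{pf}

\subsection{Existence and uniqueness of the boundaries}

\begin{lem}\label{exist}
For the cash flow $R$, there is a nested family satisfying \eqref{foc}, \eqref{gap}, and \eqref{star} at every level.
\end{lem}

\begin{pf}
Suppose that $f_{j-1}^\eta$ and $g_{j-1}^\eta$ converge locally uniformly along a sequence $\eta\to0$. Their difference quotients are at least $\rho_{j-1}$, so \eqref{gap} shows that $u_j^\eta(0)$ and $\ell_j^\eta(0)$ stay bounded. By Lemma \ref{level} and the Arzel\`a--Ascoli theorem, $u_j^\eta$ and $\ell_j^\eta$ converge locally uniformly to regular functions along a subsequence. Then so do $f_j^\eta$ and $g_j^\eta$. By induction we obtain a limit family. It is nested and satisfies \eqref{gap}.

A position $a\in\Bc$ can be written as
\[
a_{i-1}=(1-t_i)p_i^-(a_i)+t_ip_i^+(a_i),\qquad t_i\in[0,1].
\]
On $\Bc_j^+$ we take $t_1=\dots=t_j=1$, and on $\Bc_j^-$ we take $t_1=\dots=t_j=0$. Keeping $a_N$ and the $t_i$, and using the couplings of the $\eta$-family, we obtain positions $a^\eta\to a$ in the corresponding sets for that family.

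By (P1), the $\eta$-cascade started from $a^\eta$ and driven by $R^\eta$ converges, locally uniformly on every path, to the cascade started from $a$ and driven by $R$. The integrands defining $Y_j$ are bounded by $C_0$. Dominated convergence gives \eqref{foc}. The same argument applied to $(X,B)$ gives \eqref{star}.
\end{pf}

\begin{lem}\label{unique}
For the cash flow $R$, system \eqref{star} has at most one nested solution.
\end{lem}

\begin{pf}
Let $(\ell,u)$ and $(\tilde\ell,\tilde u)$ be nested solutions with $u<\tilde u$, and write $F,\tilde F$ for the associated functions. By Lemma \ref{bounds}, $y(g(\tilde\ell))\le\theta\le y(f(u))$. Hence $g(\tilde\ell)\le f(u)$ and $\tilde\ell\le u$, so the point $(u,f(u))$ lies in both rectangles. Start $(X,B)$ and $(\tilde X,\tilde B)$ from this point, and let $\tau=\inf\{t:X_t=\ell\}$.

Before $\tau$, the regulator $u+R-X$ is nondecreasing by (P3), and it dominates $R$. It is therefore at least $\sup_{s\le t}R_s$. By \eqref{play}, the regulator $u+R-\tilde X$ is at most $\sup_{s\le t}R_s$. So $X\le\tilde X$ and $B\le\tilde B$ on $[0,\tau)$. If $\tau<\infty$, then $(X_\tau,B_\tau)=(\ell,g(\ell))$, and
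\[
F(X_\tau,B_\tau)=\theta-r\kappa\le\tilde F(\tilde X_\tau,\tilde B_\tau).
\]
The strong Markov property gives
\[
\tilde F(u,f(u))\ge F(u,f(u))=\theta+r\kappa=\tilde F(\tilde u,f(\tilde u)).
\]
But the plays defining $\tilde F(u,f(u))$ and $\tilde F(\tilde u,f(\tilde u))$ are ordered, and by right-continuity they are strictly ordered on an initial time interval. Thus $\tilde F(u,f(u))<\tilde F(\tilde u,f(\tilde u))$, a contradiction. Hence $u=\tilde u$, and symmetrically $\ell=\tilde\ell$.
\end{pf}

Lemmas \ref{exist} and \ref{unique} prove statement (i) of Theorem \ref{main}. Statement (ii) follows from Proposition \ref{verif}, Lemma \ref{train}(b) and \eqref{gap}. Statement (iii) follows from (P3) and Lemma \ref{train}, since $\Bc_1^+$ and $\Bc_1^-$ are disjoint. Summing \eqref{gap} over the levels $i+1,\dots,j$ gives \eqref{order}.

\subsection{Case: Brownian cash flow}

Let $R_t=\mu t+\sigma W_t$, where $W$ is a Brownian motion and $\sigma>0$. Put $\Lc w=\frac{\sigma^2}2w''+\mu w'$, and let $\chi$ solve $\Lc\chi=r\chi$ with $\chi(0)=1$ and $\chi'(0)=0$. If $\omega_-<0<\omega_+$ are the roots of $\frac{\sigma^2}2\omega^2+\mu\omega=r$, then
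\[
\chi(z)=\frac{\omega_+e^{\omega_-z}-\omega_-e^{\omega_+z}}{\omega_+-\omega_-}.
\]
Fix a level $j$ and let $(f,g,y,\kappa)$ be as in Theorem \ref{main}(i). If $j=1$, put $w_b=\chi(\cdot-b)$. If $j\ge2$, Lemma \ref{train}(a) gives $f^{-1}-g^{-1}\ge2rc_1/\Lambda$, and we let $w_b$ be the solution of $\Lc w=rw$ that equals $1$ at both $g^{-1}(b)$ and $f^{-1}(b)$.

\begin{pro}\label{brown}
In this setting, a nested pair with $\ell<u$ solves \eqref{star} if and only if
\begin{equation}\label{explicit}
\big(y(f(u))-\theta-r\kappa\big)\chi(\cdot-u)+\big(\theta-r\kappa-y(g(\ell))\big)\chi(\cdot-\ell)=\int_{g(\ell)}^{f(u)}w_b\,dy(b).
\end{equation}
\end{pro}

Both sides are combinations of $e^{\omega_+z}$ and $e^{\omega_-z}$, so \eqref{explicit} consists of two scalar equations.

\begin{pf}
The functions $\chi(\cdot-u)$ and $\chi(\cdot-\ell)$ are linearly independent, because $\chi'$ vanishes only at $0$. Write the right side of \eqref{explicit} as $q_+\chi(\cdot-u)+q_-\chi(\cdot-\ell)$, and define
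\[
H(z,b)=y(b)+q_-\chi(z-\ell)-\int_{g(\ell)}^bw_v(z)\,dy(v).
\]
Then $rH-\Lc H=ry(b)$, and
\[
H(\cdot,g(\ell))=y(g(\ell))+q_-\chi(\cdot-\ell),\qquad H(\cdot,f(u))=y(f(u))-q_+\chi(\cdot-u).
\]
So $\partial_zH$ vanishes at the two corners $(\ell,g(\ell))$ and $(u,f(u))$, which are the only points where $X$ is pushed.

For $j\ge2$, the process $y(B)$ is continuous and of finite variation. The derivative of $H$ with respect to $y(b)$ is $1-w_b(z)$, which vanishes whenever $B$ moves. For $j=1$ we have $B=X$. Since $\chi(0)=1$ and $\chi'(0)=0$, the function $z\mapsto H(z,z)$ is $C^2$, with derivatives $\partial_zH$ and $\partial_{zz}H$.

In both cases, It\^o's formula applied to $e^{-rt}H(X_t,B_t)$ gives $H=F_{\ell,u}$ at the points of $Q_{\ell,u}$ with $f(z)\le b\le g(z)$. Therefore \eqref{star} reads $y(f(u))-q_+=\theta+r\kappa$ and $y(g(\ell))+q_-=\theta-r\kappa$. This is \eqref{explicit}.
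\end{pf}

\section{The Constrained Model}

We now drop Assumption \ref{hyp2}. Infinite values of $h_j$ encode credit limits and nonnegativity constraints. We set $h_j'=-\infty$ to the left of the domain of $h_j$ and $h_j'=+\infty$ to its right, and write $h_j'(b\pm)$ for the one-sided limits.

\subsection{General convex costs}

A position $\bar a$ is a \emph{frictionless optimum} if there is a number $\bar\theta$ with $\bar\theta\in\partial h_j(\bar a_j)$ for all $j$.

\begin{theo}\label{general}
Suppose that Assumption \ref{hyp1} holds and that $\bar a$ is a frictionless optimum. There are bands $(f_j,g_j)$, obtained as limits of bands given by Theorem \ref{main}, with the following properties for every $a\in\bar a+\R\un$ such that $V(a)<\infty$.
\begin{itemize}
\item[(i)] The cascade started from $a$ is optimal. If $h_N$ is affine on $\R$, item $N$ reflects $X^{N-1}$ at two constant barriers, possibly infinite.
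\item[(ii)] For $0\le i<j$, at $dA^{j,+}$-almost every time,
\[
A^i=f_i(X^i)\quad\text{and}\quad h_i'(A^i+)\ge h_j'(A^j-)+r(c_j-c_i),
\]
and at $dA^{j,-}$-almost every time,
\[
A^i=g_i(X^i)\quad\text{and}\quad h_i'(A^i-)\le h_j'(A^j+)-r(c_j-c_i).
\]
\end{itemize}
\end{theo}

The proof is in the Appendix.

\subsection{A firm with a secured credit line}

We take the ingredients of \cite{pvw} and add a drawdown fee, which makes debt a separate state variable. A core asset generates the cash flow $R$ and secures a credit line up to its value $\bar L$. The firm chooses the following quantities.
\begin{itemize}
\item Its cash $M\ge0$, which earns nothing.
\item Its debt $L\in[0,\bar L]$. Interest is $\alpha(L)$, where $\alpha$ is convex and $C^1$ with $\alpha'\ge r$. Each unit drawn costs $\eps$.
\item Its additional productive assets $K\ge0$. They yield $\beta(K)$, where $\beta$ is increasing, concave, bounded and $C^1$ on $[0,\infty)$, with $\beta(0)=0$. Each unit traded costs $\gamma$.
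\item Its cumulative net payout $Z$. Each unit of new equity $dZ^-$ costs $\lambda$.
\end{itemize}
Book equity is $X=M+K+\bar L-L$, and $dX=dR-dZ$. The shareholders receive the financial flow $d\Phi=(\beta(K)-\alpha(L))dt-\eps\,dL^+-\gamma|dK|$ directly, and maximize
\begin{equation}\label{payoff}
\E\int_0^\infty e^{-rt}\big(dZ_t+d\Phi_t-\lambda\,dZ_t^-\big).
\end{equation}

\begin{rem}
If $\Phi$ passed through the cash account, the net payout would be $Z+\Phi$, and the only change in \eqref{payoff} would be to replace $dZ^-$ by $d(Z+\Phi)^-$. For each strategy, the two payoffs differ by at most $\lambda\,\E\int_0^\infty e^{-rt}|d\Phi_t|$. Our exact results concern \eqref{payoff}.
\end{rem}

Assume $0<\eps\le2\gamma\le\lambda$. By Remark \ref{asym}, \eqref{payoff} is a constant minus $J(A)$, with $A=(M,\bar L-L,K,Z)$, costs $(c_1,c_2,c_3)=(\eps/2,\gamma,\lambda/2)$, and
\begin{align*}
h_0(b)&=rb\ \text{ on }[0,\infty),& h_1(b)&=\alpha(\bar L-b)+r(1-\tfrac\eps2)b\ \text{ on }[0,\bar L],\\
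h_2(b)&=rb-\beta(b)\ \text{ on }[0,\infty),& h_3(b)&=-\tfrac{r\lambda}2b\ \text{ on }\R .
\end{align*}
A frictionless optimum is $\bar a=(0,\bar a_1,\bar a_2,0)$, with $\bar\theta=-r\lambda/2$ and $\bar a_j$ a minimizer of $h_j(b)-\bar\theta b$.

\begin{pro}\label{firm}
Let the firm start from $\bar a$ plus any amount of cash. There is an optimal policy with the following properties.
\begin{itemize}
\item[(i)] Dividends and issues keep $X$ between constant barriers, possibly infinite. The assets $K$ are a play of $X$, and the undrawn line is a play of $X-K$.
\item[(ii)] The firm draws, sells assets or issues equity only when $M=0$. It sells assets only if $L=\bar L$ or $\alpha'(L)\ge\beta'(K)+r(\gamma-\eps)$. It invests only if $L=0$ or $\alpha'(L)\le\beta'(K)-r\gamma$.
\item[(iii)] Let $R$ be Brownian as in Section 4.3, and define $M^*(l)>0$ by
\[
\chi\big(-M^*(l)\big)=1+\frac{r\eps}{\alpha'(l)} .
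\]
While $0<L<\bar L$, we have $M\le M^*(L)$, with equality whenever the firm repays, invests or pays a dividend.
\end{itemize}
\end{pro}

The buffer $M^*$ is the barrier of a Harrison--Taylor problem \cite{ht} at the marginal interest rate. It does not depend on $\beta$, $\gamma$ or $\lambda$. As $\eps\to0$ it is equivalent to $\sigma\sqrt{\eps/\alpha'(l)}$, and the rule $LM=0$ of \cite{pvw} appears in the limit. By (ii), a firm with $\alpha'(0)>\beta'(0)-r\gamma$ invests only when it is free of debt. This is a counterpart of the numerical finding in \cite{pvw} that the line does not finance investment.

\begin{pf}
Reflecting cash in $[0,1]$ by means of $Z$ alone has finite cost, so Theorem \ref{general} applies and gives (i). The negative variation of a c\`adl\`ag function does not charge the times at which it equals an upper bound, and symmetrically for the positive variation. The derivative of the traded item in Theorem \ref{general}(ii) is therefore the one given by the formulas for $h_j$. If $M>0$, a sale of item $j$ would require $r\le h_j'(A^j+)-rc_j$, which is false for $j=1,2,3$. The other two claims in (ii) are the inequalities for $(i,j)=(1,2)$.

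For (iii), we identify $f_1$ from the approximation in the Appendix. There, before the normalization by $\bar\theta$, the marginal cost of cash is
\[
y_n(z)=\min(\bar\theta+2nz,\,r)+2z/n .
\]
Fix $l\in(0,\bar L)$. The approximate marginal cost $\theta_n$ of item $1$ at $\bar L-l$ tends to $r-\alpha'(l)-r\eps/2$. Let $(\ell_n,u_n)$ solve \eqref{star} at level $1$, and let $F_n(z)=F_{\ell_n,u_n}(z,z)$. This function increases from $\theta_n-r\eps/2$ to $\theta_n+r\eps/2$. By the proof of Proposition \ref{brown}, it solves $\Lc F_n=r(F_n-y_n)$ with $F_n'(u_n)=0$. Hence
\begin{equation}\label{der}
0\le F_n'(z)=\frac{2r}{\sigma^2}\int_z^{u_n}e^{2\mu(v-z)/\sigma^2}\big(y_n(v)-F_n(v)\big)dv .
\end{equation}
Lemma \ref{bounds} gives $y_n(\ell_n)\le\theta_n\le y_n(u_n)$, so $\limsup\ell_n\le0\le\liminf u_n$. For large $n$, we have $y_n-F_n\ge\alpha'(l)/2$ on $[1,u_n]$. By \eqref{der}, $F_n'$ is then bounded away from zero on $[1,u_n-1]$, so $u_n$ is bounded. Since $y_n\to-\infty$ on $(-\infty,0)$, \eqref{der} forces $\ell_n\to0$. It also shows that $F_n'$ is uniformly bounded.

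Along any subsequence with $u_n\to u$, we thus have $u>0$ and $F_n\to r-\alpha'(l)\chi(\cdot-u)$ on $(0,u)$, with limit value $r-\alpha'(l)-r\eps$ at $0$. Hence $u=M^*(l)$. Passing to the limit in \eqref{fg} gives $f_1(b+M^*(\bar L-b))=b$ for $0<b<\bar L$. The argument of $f_1$ is continuous and strictly increasing in $b$. So, for $0<L<\bar L$, the relation $A^1\ge f_1(X^1)$ means $M\le M^*(L)$, and equality corresponds to equality. We conclude by (P3) and Theorem \ref{general}(ii).
\end{pf}

\subsection{Absence of equity issuance}

Suppose finally that $R$ is Brownian, that $Z$ must be nondecreasing, and that the firm is liquidated at $\tau_0=\inf\{t:X_t=0\}$. The bank then takes the core asset. The shareholders still bear $\Phi$ directly, and maximize $\E\int_{[0,\tau_0]}e^{-rt}(dZ_t+d\Phi_t)$. We relate this problem to costly issuance, in the spirit of L{\o}kka and Zervos \cite{lz}.

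Let $v_\lambda(x)$ be the value of \eqref{payoff} from the position $(x,0,0,0)$. In that position the equity is held in cash and the line finances the core asset. Put
\[
\lambda_0=\max\Big\{2\gamma,\ \frac{2\beta'(0)}r-2,\ \eps+\frac{2\alpha'(\bar L)}r-2\Big\}.
\]

\begin{pro}\label{liq}
Assume $0<\eps\le2\gamma$ and $v_{\lambda_0}(0)>0$. The latter holds for all sufficiently large $\mu$. Then $v_{\lambda^*}(0)=0$ for some $\lambda^*>\lambda_0$. From $(x,0,0,0)$ with $x>0$, the liquidation problem has value $v_{\lambda^*}(x)$, and the policy of Proposition \ref{firm} for $\lambda^*$, stopped at $\tau_0$, is optimal.
\end{pro}

\begin{pf}
From the position $0$, keep $K=0$ and $L=\bar L$, and reflect cash in $[0,1]$. For $\mu\ge0$, It\^o's formula for $e^{-rt}(1-M_t)^2$ gives $2\E\int_0^\infty e^{-rt}dZ_t^-\le1+\sigma^2/r$. Hence $v_{\lambda_0}(0)\ge\mu/r-C$, with $C$ independent of $\mu$.

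The function $\lambda\mapsto v_\lambda(0)$ is finite and convex on $(0,\infty)$, hence continuous. The constraint $X\ge0$ implies $Z\le R$ and $Z_t^-\ge\sup_{s\le t}(-R_s)$. So $v_\lambda(0)\to-\infty$ as $\lambda\to\infty$, and $\lambda^*$ exists. Since $\lambda^*>\lambda_0$,
\[
\beta'(0)<r\big(1+\tfrac{\lambda^*}2\big)\le r(1+\lambda^*-\gamma),\qquad
\alpha'(\bar L)<r\big(1+\tfrac{\lambda^*-\eps}2\big)\le r(1+\lambda^*-\eps).
\]
The strict inequalities give $\bar a=0$, so Proposition \ref{firm} applies from $(x,0,0,0)$. By Theorem \ref{general}(ii), an issue with $K>0$ requires $\beta'(K)\ge r(1+\lambda^*-\gamma)$. An issue with $L<\bar L$ requires $\alpha'(L)\ge r(1+\lambda^*-\eps)$. Both are excluded, and an issue also requires $M=0$. The cascade therefore issues only when $X=0$. It is continuous after time $0$, so it makes no issue on $[0,\tau_0]$.

At $\tau_0$, every strategy has $M=K=0$ and $L=\bar L$. Any strategy of the liquidation problem can be continued from there by the optimal policy for $\lambda^*$, whose value is zero. Its payoff is thus at most $v_{\lambda^*}(x)$. Conversely, the conditional payoff of the cascade after $\tau_0$ is at most $v_{\lambda^*}(0)=0$. The stopped cascade therefore earns at least $v_{\lambda^*}(x)$.
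\end{pf}

\section{Appendix}

\subsection{Proof of Theorem \ref{main}(iv)}

{\it Existence.} By strong convexity, a minimizing sequence is Cauchy in $L^2(e^{-rt}dt\otimes\mathbb P)$, and a subsequence converges almost everywhere. By Fatou's lemma and Helly's theorem, almost every path of the limit agrees almost everywhere, in coordinates $1,\dots,N$, with a path of locally finite variation. Its right-continuous version is adapted, and the discounted variation is lower semicontinuous. Together with the cash position given by \eqref{budget}, this defines an optimal strategy $A^*$. It is unique by strict convexity.

\medskip\noindent{\it Recurrence.} Let $a^+(x)$ be the point of $\Bc_N^+$ with total $x$, so that $a_N^+=f_N(x)$ and $a_{j-1}^+=p_j^+(a_j^+)$. Let $A$ be the cascade started from $a^+(x)$, and put $d_t=|A_t^*-A_t|$.

Switching from $A^*$ to $A$ at time $t$ costs at most $Cd_t$ and cannot improve on $A^*$. Combining this with \eqref{ineq} on $(t,\infty)$, we find that $\psi(t)=\E d_t^2$ satisfies
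\[
\Psi(t):=\int_t^\infty e^{-r(s-t)}\psi(s)\,ds\le C\,\E d_t\le C\sqrt{\psi(t)} .
\]
Thus $\Psi'=r\Psi-\psi\le r\Psi-\Psi^2/C^2$ almost everywhere. It follows that $\Psi$ is bounded and that $\int_0^T\psi(t)\,dt=O(T)$. By Fatou's lemma, $\liminf_{T\to\infty}T^{-1}\int_0^Td_t^2dt<\infty$ almost surely. Almost every path of $d$ therefore spends an infinite time below some finite level.

\medskip\noindent{\it A large jump.} By symmetry, suppose that the L\'evy measure $\nu$ charges every half-line $[k,\infty)$. Let $b\in\Bc$ have total $z$. Some coordinate satisfies $b_i\le a_i^+(z)$, and on $\Bc$ any two marginal costs differ by at most $NC_0$. Hence $h_j'(b_j)\le h_j'(a_j^+(z))+2NC_0$, and so $b_j\le a_j^+(z)+C$, for all $j$.

Because $h_N'$ is regular, each $a_j^+$ is regular. There is thus a constant $C_1>0$ such that
\begin{equation}\label{below}
\Delta R_t\ge C_1(1+d_{t-})\quad\Longrightarrow\quad A_{t-}^{*j}\le a_j^+(x+R_t)\ \text{ for }1\le j\le N .
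\end{equation}
Let $\tau$ be the time of the first such jump. The compensation formula gives
\[
\E\int_0^\tau\nu\big([C_1(1+d_{t-}),\infty)\big)dt\le1 .
\]
By recurrence, the same integral over $[0,\infty)$ is almost surely infinite. Hence $\tau<\infty$.

By \eqref{below}, $\Gamma$ maps $A_{\tau-}^*+\Delta R_\tau\un$ to $a^+(x+R_\tau)$, so this position belongs to $\Sc$. Replace $A^*$ on $[\tau,\infty)$ by the cascade started from it. The new strategy is admissible. By \eqref{ineq} applied from $\tau$, it is strictly better than $A^*$ unless the two coincide. \hfill$\diamond$

\subsection{Proof of Theorem \ref{general}}

Subtract $h_j(\bar a_j)+\bar\theta(b-\bar a_j)$ from each $h_j(b)$. By \eqref{budget}, this changes $J$ by a constant. It also shifts all marginal costs by the same amount. We may thus assume $h_j\ge0=h_j(\bar a_j)$. Define
\[
h_j^n(b)=\inf_z\big\{h_j(z)+n(b-z)^2\big\}+\frac{(b-\bar a_j)^2}n\,\mathbf 1_{\{j<N\}} .
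\]
These functions satisfy Assumption \ref{hyp2}. By the standard properties of Moreau envelopes, $b_n\to b$ implies
\begin{equation}\label{moreau}
\begin{gathered}
\liminf h_j^n(b_n)\ge h_j(b),\\
h_j'(b-)\le\liminf(h_j^n)'(b_n)\le\limsup(h_j^n)'(b_n)\le h_j'(b+).
\end{gathered}
\end{equation}

Let $(f_j^n,g_j^n)$ be the bands given by Theorem \ref{main}. Since $(h_j^n)'(\bar a_j)=0$ for all $j$, the position $\bar a$ is balanced for every $n$. Hence $f_j^n(\bar x_j)\le\bar a_j\le g_j^n(\bar x_j)$, where $\bar x_j=\bar a_0+\dots+\bar a_j$. These functions are $1$-Lipschitz. Along a subsequence they converge locally uniformly to bands $(f_j,g_j)$, possibly with $f_j\equiv-\infty$ or $g_j\equiv+\infty$. If $h_N$ is affine, then $h_N^n=0$, so $\mathrm{id}-f_N^n$ and $\mathrm{id}-g_N^n$ are constant, and so are their limits.

Let $A^n$ and $A$ be the cascades started from $a\in\bar a+\R\un$. By \eqref{play}, $A^n\to A$ locally uniformly on every path. By Theorem \ref{main}, $A^n$ minimizes the cost $J^n$ associated with the $h^n_j$. For every admissible $\tilde A$, Fatou's lemma, \eqref{moreau} and the lower semicontinuity of the variation give
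\[
J(A)\le\liminf J^n(A^n)\le\liminf J^n(\tilde A)\le J(\tilde A).
\]
The last step uses $h_j^n(b)\le h_j(b)+(b-\bar a_j)^2/n$ and the square integrability of $\tilde A$. Thus $J(A)\le V(a)<\infty$. With \eqref{lip}, this shows that $A$ is admissible and optimal.

For (ii), suppose that one of the two conditions for a purchase of item $j$ fails at time $t$. We use right-continuity, local uniform convergence and \eqref{moreau}. There is $t'>t$ such that, for all large $n$, one of the inequalities
\[
A^{n,i}>f_i^n(X^{n,i}),\qquad (h_i^n)'(A^{n,i})<(h_j^n)'(A^{n,j})+r(c_j-c_i)
\]
holds throughout $[t,t')$. By Theorem \ref{main}(iii), $A^{n,j}$ does not increase on $[t,t')$, the jump at $t$ included. The same is then true of $A^j$. Countably many such intervals cover all the times of failure, so these times are $dA^{j,+}$-negligible. Sales are treated symmetrically. \hfill$\diamond$

\end{document}
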